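\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wF}{\widehat{F}}
\newcommand{\wv}{\widehat{v}}
\newcommand{\wT}{\widetilde{T}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{\textbf{Exact and efficient Breusch-Pagan test-statistics:
distribution-free $\beta$-score tests with a growing number of regressors}}
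\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Breusch-Pagan $\beta$-score tests of Mart\'{\i}n (2023, 2026) are calibrated
by a chi-square limit, for a fixed number $p$ of regressors. We construct versions
whose size is exactly the nominal one in finite samples, for every fixed design and
every exchangeable error law. Under normality they have the local power of the
original tests, and outliers have a bounded effect on them. The power results put
no condition on the regressors other than their number. For finitely many variance
covariates with leverages of order $1/n$, they hold if $p\log p=o(n)$. An
adaptive version, also exact, attains the local power envelope at every error
density with finite location-scale information, when the density is symmetric or
the variance covariates are among the regressors. If the errors have four moments,
$p=o(n)$ is enough. Beyond that range no test attains the envelope for all designs,
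even under normality.
\end{abstract}

\noindent\textbf{JEL CLASSIFICATION}: C12, C14, C21.

\section{Introduction}

The usual check of homoscedasticity in applied Econometrics is the Lagrange
multipliers (LM) test of Breusch and Pagan (1979) and Godfrey (1978), often in the
forms given to it by White (1980) and Koenker (1981). Since it squares the
residuals, it is sensitive to outliers. Bickel (1978) and Carroll and Ruppert (1981)
replaced the square by other functions, Hammerstrom (1981) studied the asymptotic
optimality of Bickel's tests, and Berenguer-Rico and Wilms (2021) analysed testing
after outlier removal.

Mart\'{\i}n (2023) derived a family of robust LM tests from the density power
divergence of Basu et al. (1998), extending Basu et al. (2022). The main result of
that paper is that, for normal errors and a fixed number of regressors with vanishing
leverages, the Breusch-Pagan $\beta$-score test-statistic is asymptotically
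chi-square, with an explicit non-centrality parameter under Pitman alternatives. Its
revised version (Mart\'{\i}n, 2026) adds an orthogonalized statistic whose chi-square
limit needs neither symmetry nor moments. Im (2000) and Machado and Santos Silva
(2000) had corrected the Glejser test for skewness in a related way. All these
calibrations are asymptotic. They can also fail once $p$ exceeds the order
$\sqrt n$, because nonlinear functions of residuals are then noticeably biased
(Mammen, 1996; see also Section \ref{SecEx}). Li and Yao (2019) allow $p$
proportional to $n$, for Gaussian errors and Gaussian regressors.

Finite-sample results are of two kinds. The Monte Carlo tests of Dufour et al.
(2004) are exact when the form of the error law is known. For unknown exchangeable
errors, Lei and Bickel (2021), Guan (2024), Wen et al. (2025) and Li et al. (2026)
test regression coefficients by using permuted copies of the design. Hilbert et al.
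(2025) carry Guan's method over to differences in dispersion, with the rejection
probability bounded by twice the nominal level. We know of no earlier test of
homoscedasticity for general designs that is both exactly distribution-free and
asymptotically efficient, even for fixed $p$.

This paper gives such a test. The following summary of the power results refers to
a fixed number of variance covariates with leverages $O(1/n)$.
\begin{enumerate}
\item The size is exactly $\alpha$ in finite samples, for all designs and all
exchangeable errors (Theorem \ref{ThExact}).
\item The chi-square limit, the non-centrality parameter of Mart\'{\i}n (2023) and
the bounded effect of outliers hold for \emph{every} regression design with
$p\log p=o(n)$, without conditions on its rank or its leverages (Corollaries
\ref{CorBeta} and \ref{CorCont}).
\item With an estimated score, the test attains the power envelope for known error
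density, under symmetry or when the variance covariates are regressors. Cauchy errors
are included (Theorems \ref{ThAdapt} and \ref{ThConv}).
\item With four moments the range is $p=o(n)$, and this range cannot be enlarged
(same theorems).
\end{enumerate}

The method arranges the observations in a table and aligns its columns so that their
residuals are exchangeable. This gives exactness. It also gives all the entries of a
row the same bias, so that centring the variance covariates within rows cancels the
bias to all orders. Only a variance then remains to be bounded.

Several ingredients are borrowed. Alignment goes back to Hodges and Lehmann (1962),
and enlarging the design to restore exchangeability is the idea of the permutation
papers cited above. The row weights are those of Cohen et al. (2015). The roles of
leverage and symmetry in M-estimation were identified by Huber (1973), and Lei et al.
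(2018) applied Poincar\'e-type inequalities to fixed-design M-estimators. The
adaptive score follows the ideas of Bickel (1982) and Cox (1985).

Section \ref{SecModel} defines the tests, and Section \ref{SecMain} contains their
general theory. Section \ref{SecBeta} specializes it to the $\beta$-score, and Section
\ref{SecInf} deals with contamination. Efficiency and its limits are the subject of
Section \ref{SecAdapt}. An example and some final remarks follow in Sections
\ref{SecEx} and \ref{SecConc}. The longer proofs are in the Appendix.

\section{Basic model and specification of the tests\label{SecModel}}

We write $Fv=\int v\,dF$. The symbol $\circ$ is the entrywise product, and scalar
functions act on vectors entrywise. The norm $\|\cdot\|$ is the Euclidean or operator
norm.

\begin{definition}
The regression model is
\[
Y_l=x_l^T\gamma+\eps_l,\qquad l=1,\ldots,n,
\]
with fixed $x_l=(1,x_{l1},\ldots,x_{lp})^T$, $p\ge1$, and fixed variance covariates
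$z_l\in\R^r$. The corresponding matrices are $\mathbb X$ and $\mathbb Z$, and
$(\mathbf 1_n,\mathbb Z)$ has rank $r+1$. The null hypothesis $H_0$ is that
$\eps_1,\ldots,\eps_n$ are exchangeable. It contains i.i.d. errors with any law.
\end{definition}

Put $q_l=\{\sum_j(z_j-\bar z)(z_j-\bar z)^T\}^{-1/2}(z_l-\bar z)$, so that
$\sum_lq_l=0$ and $\sum_lq_lq_l^T=I_r$. The procedure has a robust and a least squares
version,
\[
\text{(R)}\quad\psi=\tanh,\ \ p^*=p\lceil\log(3p)\rceil;\qquad\qquad
\text{(LS)}\quad\psi(x)=x,\ \ p^*=p .
\]
Take an integer $k\ge2$ with $k^2+k+1\le n$, and set
\[
m=k^2,\qquad N=\lfloor n/(m+k+1)\rfloor,\qquad\eta=p/(kp^*)\le1/k .
\]

\begin{definition}\label{DefRes}
The aligned residuals are obtained in three steps.

\emph{Table.} Place $N(m+k+1)$ of the observations in a table with rows
$i=1,\ldots,N$. Column $0$ is the pivot, columns $1,\ldots,m$ are the test columns, and
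columns $m+1,\ldots,m+k$ are the reference columns. The subscript $ib$ denotes a cell,
and $Y_{\cdot b}$, $\eps_{\cdot b}$, $\mathbb X_b$ are the data of column $b$. Let
$\bar q_i=m^{-1}\sum_{b=1}^mq_{ib}$. The placement depends on the design only and
satisfies
\begin{equation}\label{place}
\sum_{l\text{ not in a test column}}\|q_l\|^2+m\sum_{i=1}^N\|\bar q_i\|^2
\le r\Big(1-\frac{Nm}n+\frac1m\Big).
\end{equation}

\emph{Weights.} Let $\mathcal V\subset\R^N$ be spanned by the columns of all the
matrices $\mathbb X_b-\mathbb X_0$, so that $\dim\mathcal V\le2k^2p$. Choose, from the
design only, $w\in[0,1]^N$ with at most $\dim\mathcal V/\eta$ entries different from
$1$, such that the orthogonal projection $P$ onto
$\cU=\{w\circ t:t\in\mathcal V\}$ has diagonal entries $h_i\le\eta$. The retained rows
are $\cI=\{i:w_i=1\}$.

\emph{Alignment.} For $\xi\in\R^N$, let $T(\xi)$ be the $t\in\cU$ with
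$P\psi(\xi-t)=0$. For $i\in\cI$ and $b\ge1$ put
\[
A_{ib}=Y_{ib}-T\big(w\circ(Y_{\cdot b}-Y_{\cdot0})\big)_i,\qquad e_{ib}=A_{ib}-A_i,
\]
where $A_i$ solves $\sum_{b=m+1}^{m+k}\tanh(A_{ib}-A_i)=0$.
\end{definition}

These objects exist. For a uniformly random placement, $\E\|\bar q_i\|^2\le r/(nm)$,
so (\ref{place}) holds on average and hence for some placement. Lemma 1 of Cohen et al.
(2015) states that, for any matrix with $D$ columns and any $\eta>0$, multiplying at most
$D/\eta$ rows by weights in $[0,1]$ makes all the leverages at most $\eta$. This
provides $w$. Finally, $T(\xi)$ is the unique minimizer of a strictly convex and
coercive function on $\cU$.

\begin{proposition}\label{PropRep}
Let $\tau_{\cdot b}=T(w\circ(\eps_{\cdot b}-\eps_{\cdot0}))$, and let $\zeta_i$ solve
$\sum_{b>m}\tanh(\eps_{ib}-\tau_{ib}-\zeta_i)=0$. For every $\gamma$,
\[
e_{ib}=\eps_{ib}-\tau_{ib}-\zeta_i,\qquad i\in\cI .
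\]
\end{proposition}

\begin{proof}
We have $T(\xi+t)=T(\xi)+t$ for $t\in\cU$. Taking
$t=w\circ(\mathbb X_b-\mathbb X_0)\gamma$ and using $w_i=1$ gives
$A_{ib}=x_{i0}^T\gamma+\eps_{ib}-\tau_{ib}$. Hence $A_i=x_{i0}^T\gamma+\zeta_i$.
\end{proof}

From now on, $\sum_{i,b}$ runs over $i\in\cI$ and $1\le b\le m$, and $\wF$ is the
empirical law of the residuals in these cells. Put $a_{ib}=q_{ib}-\bar q_i$ and
$\Gamma=\sum_{i,b}a_{ib}a_{ib}^T$, with Moore-Penrose inverse $\Gamma^+$.

\begin{definition}\label{DefTest}
Let the score $\wv:\R\to\R$ be any function chosen measurably from $\wF$. For a
permutation $g$ of $\{1,\ldots,m\}$ define
\[
S_g(v)=\sum_{i,b}a_{i,g(b)}\,v(e_{ib}),\qquad
R_g=\frac{S_g(\wv)^T\,\Gamma^+S_g(\wv)}{\Var_{\wF}\,\wv},
\]
with $R_g=0$ if $\cI$ is empty or the denominator vanishes. Given $0<\alpha<1$, let
$R^*$ be the $\lceil(1-\alpha)m!\rceil$-th smallest of the $R_g$. The test $\phi_n$ equals
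$1$ if $R_\id>R^*$ and $0$ if $R_\id<R^*$. In case of equality it equals
$(\alpha\,m!-\#\{g:R_g>R^*\})/\#\{g:R_g=R^*\}$.
\end{definition}

The familiar least squares interpretation survives. The numerator of $R_\id$ is the
explained sum of squares in the regression of $\wv(e_{ib})$ on the variance covariates
centred within rows.

\section{Main theoretical results\label{SecMain}}

\begin{theorem}\label{ThExact}
Under $H_0$, $\E\phi_n=\alpha$. This holds in both versions, for all $n,p,r,k$ as above,
all designs, all $\gamma$ and all scores.
\end{theorem}

\begin{proof}
By Proposition \ref{PropRep}, test column $b$ of the residuals is a function of
$\eps_{\cdot b}$, the pivot errors and the reference errors, and this function is the
same for every $b$. The $m$ residual columns are therefore exchangeable. Rearranging
them does not change $\wF$, $\wv$ or the multiset of the $R_g$, and it lets $R_\id$ run
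through all the $R_g$. The values of $\phi_n$ over the $m!$ rearrangements thus add up to
$\alpha\,m!$, and they all have the same expectation.
\end{proof}

For the power, define
\[
\omega_n(s)=\max_{|\mathcal J|\le s}\sum_{l\in\mathcal J}\|q_l\|^2 .
\]
The designs and $p$ may change with $n$. The only design condition is the following.

\medskip\noindent\textbf{(D)} $r$ is fixed and $\omega_n(p^*)\to0$. The integer $k$ is
chosen so that $k\to\infty$ and $k^5\omega_n(p^*)\to0$.
\medskip

One choice is $k=\lfloor\omega_n(p^*)^{-1/6}\rfloor$. Condition (D) involves $\mathbb X$
only through $p$. For fixed $p$ it reduces to $\max_l\|q_l\|\to0$, which is implied by the
design conditions of Mart\'{\i}n (2023). If $\max_l\|q_l\|^2=O(1/n)$, it reads
$p\log p=o(n)$ in version (R) and $p=o(n)$ in version (LS).

Let $F$ be a fixed law on $\R$. A common shift of the errors does not change the
residuals, so we normalize $F$ by $F\tanh=0$.

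\medskip\noindent\textbf{(E)} The errors are independent with laws $F_l$, which may depend
on $n$. The distances $d_l=\sup_B|F_l(B)-F(B)|$ satisfy $\sum_ld_l^2\le\kappa^2$ for a
fixed $\kappa$, and $\max_ld_l\to0$. In version (R), $F$ is arbitrary. In version (LS),
$F_l=F$ and $F$ has a finite fourth moment.
\medskip

For twice continuously differentiable $v$, let $\|v\|_*=\max_{j=0,1,2}\sup|v^{(j)}|$. The
counterpart of $S_g$ computed from the true errors is
\[
L_g(v)=\sum_{i,b}a_{i,g(b)}\,v(\eps_{ib}).
\]

\begin{theorem}\label{ThExp}
Assume (D) and (E). There are a constant $C=C(F,\kappa,r)$ and events $\Omega_n$ such that,
for large $n$, $\Pr(\Omega_n^c)\le C/k$ and
\begin{equation}\label{exp}
\E\big[\|S_g(v)-L_g(v)\|^2\,1_{\Omega_n}\big]\le
C\Big\{\frac1k+\max_ld_l^2+(Fv')^2\Big\}
\end{equation}
for all $g$ and all $v$ with $\|v\|_*\le1$. Moreover, for every $1$-Lipschitz map $\varphi$
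from $\R$ into the unit ball of a Hilbert space,
\begin{equation}\label{emp}
\E\|\wF\varphi-F\varphi\|^2\le C/k .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{AppA}. Note that $p$ does not appear in (\ref{exp}).

Let $\cH$ be the Sobolev space of real functions $v(x)=\int v^\sharp(u)e^{\mathrm iux}du$
with
\[
\|v\|_\cH^2=\int(1+u^2)^3|v^\sharp(u)|^2du<\infty .
\]
By the Cauchy-Schwarz inequality, $\|v\|_*\le\sqrt\pi\|v\|_\cH$. Let $v$ satisfy
\[
\|v\|_*<\infty,\qquad Fv'=0,\qquad\sigma_v^2=\Var_Fv>0 .
\]
We say that $\wv$ is \emph{consistent for $v$} if $\wv=v+\wv_1+\widehat c_1\tanh$, where
$\|\wv_1\|_\cH+|\widehat c_1|\to0$ in probability.

We call $F$ \emph{regular} if it has an absolutely continuous density $f$ with
$\int(1+u^2)f'^2/f\,du<\infty$. The normal, Laplace and Cauchy laws are regular. Fix any
centre $u_0\in\R$, for instance the mean or the median of $F$. The Pitman alternatives are
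\begin{equation}\label{pit}
\eps_l=u_0+e^{s_l}(u_l-u_0),\qquad\max_l|s_l|\to0,\quad\sum_ls_l^2=O(1),\quad
\sum_lq_ls_l\to\delta,
\end{equation}
with $u_1,\ldots,u_n$ i.i.d. from $F$. They include those of Mart\'{\i}n (2023), for which
$s_l=\frac12\log h(z_l^T\delta_0/\sqrt n)$ with $h$ the scedastic function. The location
and scale scores are
\[
\ell_1=-f'/f,\qquad\ell_2(u)=(u-u_0)\ell_1(u)-1 .
\]
We write $\Pi(\nu)=\Pr(\chi_r^2(\nu)>\chi^2_{r,\alpha})$ for the power of the chi-square
test at non-centrality $\nu$.

\begin{theorem}\label{ThLim}
Assume (D).
\begin{itemize}
\item[(a)] Let (E) hold and let $\wv$ be consistent for $v$. Put
$\theta_n=\sum_lq_lF_lv$ and $\nu_n=\|\theta_n\|^2/\sigma_v^2$. The Kolmogorov distance
between the law of $R_\id$ and $\chi_r^2(\nu_n)$ tends to zero, $R^*\to\chi^2_{r,\alpha}$ in
probability, and $\E\phi_n-\Pi(\nu_n)\to0$.
\item[(b)] Let $F$ be regular, with a finite fourth moment in version (LS). Let $\wv$ be
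consistent for $v$ under i.i.d. errors from $F$. Under (\ref{pit}), $R_\id$ converges in law
to $\chi_r^2(\nu)$ and $\E\phi_n\to\Pi(\nu)$, where
\[
\nu=\|\delta\|^2\{F(v\ell_2)\}^2/\sigma_v^2 .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{AppB}. The limit in (b) is the one that the score $v$ would
give if the errors themselves were observed.

\section{Derivation of the exact Breusch-Pagan $\beta$-score tests\label{SecBeta}}

For $\beta>0$, the score of Mart\'{\i}n (2023) and its variance under the standard normal
law are
\[
v_\beta(u)=e^{-\beta u^2/2}(u^2-1)+\frac\beta{(\beta+1)^{3/2}},\qquad
V_\beta=\frac{2(2\beta^2+1)}{(2\beta+1)^{5/2}}-\frac{\beta^2}{(\beta+1)^3}.
\]
Following the idea of orthogonalization in Mart\'{\i}n (2026), we take
\begin{equation}\label{bscore}
\wv(x)=v_\beta\Big(\frac{x-\widehat\mu}{\widehat\sigma}\Big)-\widehat c\,\tanh x,
\qquad\text{with $\widehat c$ determined by }\wF\wv'=0 .
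\end{equation}
Here $(\widehat\mu,\widehat\sigma)$ is any function of $\wF$ that converges in probability to
some $(\mu,\sigma)$ with $\sigma>0$, and to the mean and standard deviation when $F$ is
normal.

For atomless $F$ one may take $\widehat\mu=0$ and let $\widehat\sigma$ solve
$\int e^{-x^2/(2\sigma^2)}d\wF(x)=2^{-1/2}$, with $\widehat\sigma=1$ if there is no solution.
The same integral under $F$ increases strictly from $0$ to $1$ with $\sigma$, so (\ref{emp})
gives the required convergence.

\begin{corollary}\label{CorBeta}
The test with score (\ref{bscore}) has size exactly $\alpha$ under $H_0$. If (D) and (E)
hold and $F$ is atomless, this score is consistent for
$v(x)=v_\beta((x-\mu)/\sigma)-c\tanh x$, where $c$ is determined by $Fv'=0$. In particular
$R_\id$ is asymptotically $\chi_r^2$ for i.i.d. errors. If $F$ is normal, the non-centrality
parameter under (\ref{pit}) is
\begin{equation}\label{ncp}
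\nu_\beta=\frac{(\beta^2+2)^2}{(\beta+1)^5V_\beta}\,\|\delta\|^2 .
\end{equation}
\end{corollary}

\begin{proof}
Up to a constant, $v_\beta$ is a Schwartz function, so its translates and dilates vary
continuously in $\cH$. Since $F\tanh'>0$, (\ref{emp}) gives $\widehat c\to c$ in probability.
The function $v$ is analytic and not constant, so its level sets are countable and
$\sigma_v>0$. For normal $F$ we have $c=0$ and $\sigma_v^2=V_\beta$. With $U$ standard normal,
\[
F(v\ell_2)=\E\big[(U^2-1)^2e^{-\beta U^2/2}\big]=(\beta^2+2)(\beta+1)^{-5/2}.
\]
Now apply Theorems \ref{ThExact} and \ref{ThLim}.
\end{proof}

The classical Breusch-Pagan test has non-centrality $2\|\delta\|^2$. The ratio
$2\|\delta\|^2/\nu_\beta$ is precisely the Pitman relative efficiency found in Mart\'{\i}n
(2023). Hence neither exactness nor the growth of $p$ costs any local power.

\section{Influence analysis\label{SecInf}}

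Outliers drawn i.i.d. from a mixture leave the errors exchangeable, so they do not affect
the size, whatever their proportion. The next result allows each observation to have its own
outlier distribution, which may depend on the design and on $n$.

\begin{corollary}\label{CorCont}
Consider version (R) with score (\ref{bscore}), under (D) and with $F$ regular. Let the
errors be independent with laws
\[
F_l=\Big(1-\frac{c_0}{\sqrt n}\Big)F^{s_l}+\frac{c_0}{\sqrt n}H_l,
\]
where $c_0\ge0$, $F^{s_l}$ is the law in (\ref{pit}), and the laws $H_l$ are arbitrary. Then
\[
\E\phi_n=\Pi\Big(\sigma_v^{-2}\Big\|F(v\ell_2)\,\delta+\frac{c_0}{\sqrt n}\sum_lq_lH_lv\Big\|^2\Big)+o(1),
\]
and the second term inside the norm has length at most $c_0(\sup v-\inf v)/2$.
\end{corollary}

\begin{proof}
By regularity, the density of $F^s$ is $f+s\ell_2f+o(s)$ in $L^1$. Thus
$d_l\le C|s_l|+c_0/\sqrt n$, and (E) holds. The same expansion gives
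$\sum_lq_lF^{s_l}v\to F(v\ell_2)\delta$, so Theorem \ref{ThLim}(a) yields the formula. For the
last claim, subtract the midrange of $v$, which is allowed since $\sum_lq_l=0$, and use
$\|\sum_lq_ly_l\|\le\|y\|$.
\end{proof}

With $H_l$ a point mass at $y_l$, the derivative of the shift in $c_0$ is
$n^{-1/2}\sum_lq_lv(y_l)$. It is bounded in the outlying values and does not involve
$\mathbb X$.

\section{The adaptive score test-statistic\label{SecAdapt}}

For regular $F$, the efficient score for scale and its information are
\[
\ell_*=\ell_2-\frac{F(\ell_1\ell_2)}{F\ell_1^2}\,\ell_1,\qquad J_*=F\ell_*^2>0 .
\]
They do not depend on $u_0$, and $J_*=2$ for normal errors. Put $\lambda=k^{-1/6}$ and
$c_\lambda(x)=\tanh(\lambda x)/\lambda$. For a law $Q$ define
\begin{equation}\label{crit}
\mathcal C_Q(v)=\Var_Qv-2Q(c_\lambda v')+\lambda^{-1}(Qv')^2+\lambda\|v\|_\cH^2 .
\end{equation}
The adaptive score is the minimizer $\wv$ of $\mathcal C_{\wF}$ over $\cH$. Since $\cH$ is a
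reproducing kernel space, it is found by solving a finite linear system.

\begin{theorem}\label{ThAdapt}
The test with the adaptive score has size exactly $\alpha$ under $H_0$. Assume (D), and let $F$
be regular, with a finite fourth moment in version (LS). Under (\ref{pit}), for every sequence
of designs $\mathbb X$ and coefficients $\gamma$,
\[
\E\phi_n\to\Pi(J_*\|\delta\|^2).
\]
\end{theorem}

The proof is in Appendix \ref{AppC}. Integration by parts shows that $Fv'=0$ means
$F(v\ell_1)=0$. For such a score, $\{F(v\ell_2)\}^2=\{F(v\ell_*)\}^2\le J_*\sigma_v^2$. At every
regular $F$, the adaptive test is therefore asymptotically at least as powerful as each test in
Theorem \ref{ThLim}(b). At the normal law it matches the classical Breusch-Pagan test.

The next theorem compares it with tests that know $F$ and are only asymptotically valid.

\begin{theorem}\label{ThConv}
Let $F$ be regular, $r$ fixed, $\max_l\|q_l\|\to0$ and $\rho>0$. Let $\phi_n'$ be any tests with
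$\limsup_n\sup_\gamma\E\phi_n'\le\alpha$ under i.i.d. errors from $F$. Let $\underline\pi_n$ be
the infimum of their power over all $\gamma$ and all alternatives (\ref{pit}) with
$s_l=q_l^T\delta$ and $\|\delta\|=\rho$.
\begin{itemize}
\item[(a)] If $F(\ell_1\ell_2)=0$, or if the columns of $\mathbb Z$ lie in the column space of
$\mathbb X$, then $\limsup_n\underline\pi_n\le\Pi(J_*\rho^2)$.
\item[(b)] If $F(\ell_1\ell_2)=0$ and $\omega_n(p)\not\to0$, there are designs $\mathbb X$ with
$p$ regressors for which all such tests satisfy $\liminf_n\underline\pi_n<\Pi(J_*\rho^2)$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{AppD}. The condition $F(\ell_1\ell_2)=0$ holds when $F$ is
symmetric about $u_0$. Theorem \ref{ThAdapt} covers $s_l=q_l^T\delta_n$ with $\delta_n\to\delta$,
so its convergence is uniform on the sphere, and the adaptive test attains the bound in (a).

Consequently, for a regular law that is symmetric about $u_0$ and has four moments, \emph{the
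envelope can be attained for all designs with $p$ regressors if and only if $\omega_n(p)\to0$}.
When it can, an exactly distribution-free test attains it. If $\max_l\|q_l\|^2=O(1/n)$, the
condition is $p=o(n)$.

\section{Example: many dummy regressors\label{SecEx}}

Let $n$ be even, let $z_l=1$ on half of the sample and $z_l=-1$ on the other half, and let the
errors be i.i.d. standard normal. Suppose that $p/\sqrt n\to\infty$ and $p\log p=o(n)$.

First split the half with $z_l=1$ into $p$ groups of nearly equal size, each with its own dummy.
All leverages tend to zero. The residual sums of squares of the two halves are $\chi^2_{n/2-p}$
and $\chi^2_{n/2-1}$, so the classical Breusch-Pagan statistic is $\{1+o_P(1)\}p^2/(2n)$. Its
size tends to one.

For $\beta>0$, let the dummies instead indicate $p$ single observations with $z_l=1$. The
estimating equations of Mart\'{\i}n (2023) force these $p$ residuals to vanish. Take any root
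with consistent intercept and variance. The other observations contribute $o_P(p)+O_P(\sqrt n)$
to the sum of the scores multiplied by $z_l$. The $\beta$-score statistic is then
$\{1+o_P(1)\}v_\beta(0)^2p^2/(nV_\beta)$. Since $v_\beta(0)\ne0$, its size also tends to one.

In both designs the tests of Definition \ref{DefTest} have size $\alpha$. Their local power tends
to $\Pi(\nu_\beta)$ with the score (\ref{bscore}), and to $\Pi(2\|\delta\|^2)$ with the adaptive
score.

\section{Concluding remarks\label{SecConc}}

The asymptotic calibration of the Breusch-Pagan $\beta$-score tests can be replaced by an exact
one, with the same local power and for a far larger class of designs.

The results have limits. The null hypothesis is exchangeability, which is stronger than equality
of the variances. Exactness holds for any $r$, but the power theory keeps $r$ fixed. For errors
without four moments we do not know whether the factor $\log p$ is needed. For skewed errors and
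variance covariates outside the regression space, we do not claim that $J_*$ is the best possible
constant. Finally, the dimensions of the table were chosen to keep the proofs simple. They
discard many observations at moderate sample sizes, and no claim is made about finite-sample
power.

\appendix

\section{Proof of Theorem \ref{ThExp}\label{AppA}}

In this appendix $c,C>0$ depend only on $F,\kappa,r$, and $n$ is large. Let
$D=\dim\cU\le2k^2p$. We assume $D\ge1$; otherwise $T=0$, and the argument of Sections A.3 and
A.4 applies with all fits equal to zero. In version (R), $1/\eta\ge k\log(3p)$. Hence, for every
fixed $j$ and $c$,
\begin{equation}\label{small}
(kD)^je^{-c/\eta}\le1/k\qquad\text{for large }k .
\end{equation}

\subsection{Functions of independent variables}

Let $y^{(j)}$ be the vector $y$ with its $j$-th entry replaced by $y_j'$. For a bounded
continuous function $G$ on a product of intervals, put
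\[
\cD G(y)=\sum_j\sup_{y_j'}\{G(y^{(j)})-G(y)\}^2 .
\]

\begin{lemma}\label{LemES}
Let $Q_j^0$ and $Q_j^1$ be laws on the $j$-th interval, at total variation distance $\bar d_j$.
For $s\in[0,1]$, let the subscript $s$ refer to the product of the laws $(1-s)Q_j^0+sQ_j^1$.
\begin{itemize}
\item[(i)] $\Var_sG\le\E_s\cD G$.
\item[(ii)] If $\cD G\le V$ everywhere, then $\Pr_s(|G-\E_sG|>x)\le2e^{-x^2/(2V)}$.
\item[(iii)] $(\E_1G-\E_0G)^2\le4\big(\sum_j\bar d_j^2\big)\int_0^1\E_s\cD G\,ds$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the Efron-Stein inequality and part (ii) from its exponential version
(Boucheron et al., 2013, Theorems 3.1 and 6.7). For (iii), write
$Q_j^1-Q_j^0=\bar d_j(Q_j^+-Q_j^-)$ with probability laws $Q_j^\pm$. Then
\[
\Big|\frac d{ds}\E_sG\Big|=\Big|\sum_j\bar d_j\,\E_s\!\int\{G(y^{(j)})-G(y)\}\,
d(Q_j^+-Q_j^-)(y_j')\Big|\le2\Big(\sum_j\bar d_j^2\Big)^{1/2}(\E_s\cD G)^{1/2}.
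\]
Integrate over $s$.
\end{proof}

\subsection{Stability of the robust fit}

Here $\psi=\tanh$. Fix an odd, twice continuously differentiable function $\cl:\R\to[-2,2]$ with
$\cl(t)=t$ on $[-1,1]$, $0\le\cl'\le1$ and $\cl''$ bounded. Define
\[
\Psi(x,t)=\psi(x-\cl(t))-t+\cl(t).
\]
Since $-\partial_t\Psi=\cl'(t)\psi'(x-\cl(t))+1-\cl'(t)$, we have
\begin{equation}\label{Psi}
-\partial_t\Psi(x,t)\ge\sech^2(|x|+2),\qquad|\partial_t^2\Psi|\le C_1,\qquad
|\Psi(x,t)-\Psi(x',t)|\le2,
\end{equation}
with $C_1$ an absolute constant. Let $\wT(\xi)$ be the $t\in\cU$ with $P\Psi(\xi,t)=0$. It is the
unique minimizer of a strongly convex function, and it is continuous and odd in $\xi$. If
$\max_i|\wT(\xi)_i|\le1$, then $\wT(\xi)=T(\xi)$. Put
\[
\Lambda(\xi)=\min\Big\{\sum_i\sech^2(|\xi_i|+2)\,t_i^2:\ t\in\cU,\ \|t\|=1\Big\}.
\]
Every $t\in\cU$ satisfies $t_j^2\le h_j\|t\|^2$, so $|\Lambda(\xi^{(j)})-\Lambda(\xi)|\le h_j$.

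\begin{lemma}\label{LemDet}
Fix $\xi$ and arbitrary replacements $\xi_1',\ldots,\xi_N'$. Write $\Lambda=\Lambda(\xi)$, and let
$\Delta$ be the matrix with columns $\Delta_j=\wT(\xi^{(j)})-\wT(\xi)$. Then
\[
\|\wT(\xi)\|\le\|P\psi(\xi)\|/\Lambda,\qquad\|\Delta_j\|\le2\sqrt{h_j}/\Lambda .
\]
If $4C_1\sqrt\eta\le\Lambda^2$, then also $\|\Delta\|\le4/\Lambda$, the $i$-th row of $\Delta$ has
norm at most $4\sqrt{h_i}/\Lambda$, and $\|\Delta\circ\Delta\|\le8\eta/\Lambda^2$.
\end{lemma}

\begin{proof}
For $t,t'\in\cU$, (\ref{Psi}) gives
$\langle\Psi(\xi,t)-\Psi(\xi,t'),t'-t\rangle\ge\Lambda\|t-t'\|^2$. With $t=\wT(\xi)$ this yields
\[
\Lambda\|t-t'\|\le\|P\Psi(\xi,t')\| .
\]
The choice $t'=0$ gives the first bound. Next take $t'=\wT(\xi^{(j)})$. Then
$P\Psi(\xi,t')=-f_jP_j$, where $P_j$ is the $j$-th column of $P$ and
$f_j=\Psi(\xi_j',t_j')-\Psi(\xi_j,t_j')\in[-2,2]$. As $\|P_j\|=\sqrt{h_j}$, this gives the second
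bound.

Let $\Xi=\mathrm{diag}(-\partial_t\Psi(\xi_i,t_i))$. Taylor's formula at $t$, applied to the
identity $P\Psi(\xi,t+\Delta_j)=-f_jP_j$ for each $j$, gives
\[
P\,\Xi\,\Delta=P\{\mathrm{diag}(f_j)+\Theta\},\qquad|\Theta_{ij}|\le C_1\Delta_{ij}^2 .
\]
The columns of $\Delta$ lie in $\cU$, and on $\cU$ the eigenvalues of $P\Xi P$ are at least
$\Lambda$. Hence $\Lambda\|\Delta\|\le2+C_1\|\Delta\circ\Delta\|$.

The norm of a nonnegative matrix is at most the geometric mean of its largest row sum and its
largest column sum. So $\|\Delta\circ\Delta\|$ is at most the largest row norm of $\Delta$ times its
largest column norm. In particular $\|\Delta\circ\Delta\|\le2\sqrt\eta\,\|\Delta\|/\Lambda$, and the
assumption on $\eta$ gives $\|\Delta\|\le4/\Lambda$. Since $\Delta=P\Delta$, row $i$ has norm at most
$\sqrt{h_i}\|\Delta\|$. Multiplying the row and column bounds proves the last claim.
\end{proof}

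\begin{lemma}\label{LemProb}
Let $\xi=w\circ(y-y^0)$, where the $2N$ entries of $y$ and $y^0$ are independent and their
distances to $F$ obey the bounds in (E). There is $\Lambda_0=\Lambda_0(F)>0$ such that
\begin{gather*}
\Pr\big(\Lambda(\xi)<\Lambda_0\ \text{or}\ \wT(\xi)\ne T(\xi)\big)\le CDe^{-c/\eta},\\
\E\min\{1,\wT(\xi)_i^2\}\le C/k,\qquad\E\|P\psi(\xi)\|^4\le CD^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Let $u,u'$ be independent with law $F$, and choose $K$ with $\Pr(|u-u'|\le K)\ge1/2$. The law of
$\xi_i$ is at some distance $\bar d_i$ from the symmetric law of $\xi_i^\circ=w_i(u-u')$, where
$\sum_i\bar d_i^2\le2\kappa^2$ and $\bar d_i\le1/10$.

Let $B_i$ be the product of $1\{|\xi_i|\le K\}$ and an independent fair $0$-$1$ variable. Define
$B_i^\circ$ from $\xi_i^\circ$ in the same way. Then $\Pr(B_i=1)\ge1/5$, and each value of $B_i^\circ$
has probability at least $1/4$. For $j=0,1$, the law of $\xi_i$ given $B_i=j$ is therefore within
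$8\bar d_i$ of the law of $\xi_i^\circ$ given $B_i^\circ=j$. The latter law is symmetric.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Consider a sum of independent
positive semidefinite $D\times D$ matrices of norm at most $\eta$, whose mean has least eigenvalue
$\mu_0$. The probability that the least eigenvalue of the sum is at most $\mu_0/2$ is at most
$De^{-\mu_0/(8\eta)}$. Apply this to $\sum_iB_iP_iP_i^T$ acting on $\cU$. Outside an event of
probability $De^{-1/(40\eta)}$,
\begin{equation}\label{good}
\sum_iB_it_i^2\ge\|t\|^2/10\qquad\text{for all }t\in\cU .
\end{equation}

Condition on a value of $B$ satisfying (\ref{good}). The $\xi_i$ remain independent, and $\xi$ lies
in the product set $\{|\xi_i|\le K\text{ whenever }B_i=1\}$. On this set,
$\Lambda\ge\Lambda_0:=\sech^2(K+2)/10$. By Lemma \ref{LemDet}, the coordinate $\wT_i$ is bounded there
and $\cD\wT_i\le Ch_i$. Being odd, it has mean zero under the symmetric conditional laws. Lemma
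\ref{LemES} now gives
\[
|\E[\wT_i\mid B]|\le C\sqrt{h_i}\le\tfrac12,\qquad\E[\wT_i^2\mid B]\le Ch_i,\qquad
\Pr(|\wT_i|>1\mid B)\le2e^{-c/h_i}.
\]
(If $h_i=0$, then $\wT_i=0$.) Since $e^{-c/h_i}\le Ch_ie^{-c/(2\eta)}$ and $\sum_ih_i=D$, the first
claim follows. The second follows from $h_i\le1/k$ and (\ref{small}).

Finally, $\psi(\xi)$ has independent entries in $[-1,1]$, and its mean has norm at most
$2(\sum_i\bar d_i^2)^{1/2}$. Its inner product with any unit vector thus has fourth moment at most
$C$. Using an orthonormal basis of $\cU$ proves the third claim.
\end{proof}

\subsection{The row centres and the proof of (\ref{emp})}

In both versions, for $i\in\cI$ and $b\ge1$,
\begin{equation}\label{tz}
\E\min(1,\tau_{ib}^2)\le C/k,\qquad\E\min(1,\zeta_i^2)\le C/k .
\end{equation}
In version (R), the first bound follows from Lemma \ref{LemProb} and (\ref{small}). In version (LS),
$T=P$ and the entries of $w\circ(\eps_{\cdot b}-\eps_{\cdot0})$ are independent and centred, so
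$\E\tau_{ib}^2\le Ch_i$.

For the second bound, put
\[
M(x)=\frac1k\sum_{b>m}\tanh(\eps_{ib}-\tau_{ib}-x),\qquad M_F(x)=\int\tanh(u-x)\,dF(u).
\]
Both functions decrease, $M(\zeta_i)=M_F(0)=0$, and $|M_F(x)|\ge c|x|$ on $[-1,1]$. At the point of
$[-1,1]$ nearest to $\zeta_i$, the product $M\cdot M_F$ is nonpositive. Hence
\[
c\min(1,|\zeta_i|)\le\sup_{|x|\le1}|M-M_F|\le\frac2k\sum_{b>m}\min(1,|\tau_{ib}|)
+|M_0(0)|+\int_{-1}^1|M_0'(x)|\,dx,
\]
where $M_0(x)=k^{-1}\sum_{b>m}\tanh(\eps_{ib}-x)-M_F(x)$. Both $M_0(x)$ and $M_0'(x)$ have variance at
most $1/k$ and mean at most $2\kappa/\sqrt k$ in absolute value. This proves (\ref{tz}).

The set $\cI$ is nonempty by (\ref{gam}) below, which uses only (D). By Proposition \ref{PropRep} and
(\ref{tz}), replacing $e_{ib}$ by $\eps_{ib}$ changes $\wF\varphi$ by at most $C/k$ in mean square.
What remains is an average of at least $m$ independent vectors of norm at most $1$, whose mean is
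within $2\kappa/\sqrt m$ of $F\varphi$. This proves (\ref{emp}).

\subsection{Proof of (\ref{exp})}

In version (R) put
\[
t(\xi)=\chi(\xi)\wT(\xi),\qquad\chi(\xi)=\min\{1,(4\Lambda(\xi)/\Lambda_0-1)_+\}.
\]
In version (LS) put $t(\xi)=P\xi$. Let $\Omega_n$ be the event that
$t(w\circ(\eps_{\cdot b}-\eps_{\cdot0}))=\tau_{\cdot b}$ for all $1\le b\le m$. Lemma \ref{LemProb} and
(\ref{small}) give $\Pr(\Omega_n^c)\le C/k$.

It suffices to treat one of the $r$ coordinates of $S_g-L_g$. Let $a^b\in\R^N$ contain that coordinate
of $a_{i,g(b)}$ for $i\in\cI$. For $i\notin\cI$, set $a_i^b=\zeta_i=0$. Then $\sum_ba^b=0$ and
$\sum_b\|a^b\|^2\le1$. Define
\[
G_b(y)=\sum_ia_i^b\{v(y_i-t_i-\zeta_i)-v(y_i)\},\qquad t=t(\xi),\quad\xi=w\circ(y-\eps_{\cdot0}).
\]
On $\Omega_n$, the chosen coordinate of $S_g(v)-L_g(v)$ is $\sum_bG_b(\eps_{\cdot b})$.

\emph{Cancellation of the bias.} Condition on the pivot and reference errors. This fixes $\zeta$ and
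makes the $m$ terms independent. If $y$ has i.i.d. entries from $F$, the expectation of the braces in
$G_b$ does not depend on $b$. Since $\sum_ba^b=0$, the expectations of the $G_b$ then add up to exactly
zero.

In each column, apply Lemma \ref{LemES}(i) and (iii) with $Q_i^0=F$ and $Q_i^1=F_{ib}$. Use the
Cauchy-Schwarz inequality over $b$, and then remove the conditioning. The result is
\begin{equation}\label{red}
\E\Big\{\sum_bG_b(\eps_{\cdot b})\Big\}^2\le\sum_b\E_1\cD G_b+4\kappa^2\sum_b\int_0^1\E_s\cD G_b\,ds,
\end{equation}
where $\E_s$ now also averages over the pivot and reference errors.

Fix $b$ and drop it from the notation. Put $\pi_i=\min(1,|t_i|)+\min(1,|\zeta_i|)$ and
$B_n=1/k+\max_ld_l^2+(Fv')^2$. By Lemma \ref{LemProb} and (\ref{tz}),
$\E_s\|a\circ\pi\|^2\le C\|a\|^2/k$. By independence,
\[
\E_s\|P(a\circ v'(y))\|^2\le\sum_ih_ia_i^2+\sum_ia_i^2\{\E_sv'(y_i)\}^2\le CB_n\|a\|^2 .
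\]
The vector $x=a\circ v'(y-t-\zeta)$ is within $2\|a\circ\pi\|$ of $a\circ v'(y)$. Therefore
\begin{equation}\label{Px}
\E_s\big[\|a\circ\pi\|^2+\|Px\|^2\big]\le CB_n\|a\|^2 .
\end{equation}

Choose any replacements $y_j'$, and let $\Delta_j$ be the change in $t$ when $y$ becomes $y^{(j)}$.
Change $t$ first and $y_j$ afterwards. Taylor's formula for the first change gives
\begin{equation}\label{incr}
|G(y^{(j)})-G(y)|\le|x^T\Delta_j|+\sum_i|a_i|\Delta_{ij}^2+4|a_j|\min(1,\pi_j+|\Delta_{jj}|).
\end{equation}

\emph{Version (R).} Suppose first that $\Lambda(\xi)\ge\Lambda_0$. Then $\chi=1$ at $\xi$ and at every
$\xi^{(j)}$, so Lemma \ref{LemDet} applies to $\Delta$. We have
$\|\Delta^Tx\|=\|\Delta^TPx\|\le C\|Px\|$, $\|\Delta\circ\Delta\|\le C\eta$ and
$|\Delta_{jj}|\le C\sqrt\eta$. These bounds are uniform in the replacements, so (\ref{incr}) gives
\[
\cD G\le C\{\|Px\|^2+\|a\circ\pi\|^2+\eta\|a\|^2\}.
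\]

Suppose next that $\Lambda(\xi)<\Lambda_0$. Write
\[
\Delta_j=\chi(\xi^{(j)})\{\wT(\xi^{(j)})-\wT(\xi)\}+\{\chi(\xi^{(j)})-\chi(\xi)\}\wT(\xi).
\]
This vanishes if $\Lambda(\xi)\le\Lambda_0/8$, because $\eta\le\Lambda_0/8$. Otherwise the first two
bounds of Lemma \ref{LemDet} give $\|\Delta_j\|\le C\sqrt{h_j}\,(1+\|P\psi(\xi)\|)$. Since always
$|G(y^{(j)})-G(y)|\le\|a\|\|\Delta_j\|+4|a_j|$, we obtain
\[
\cD G\le CD\|a\|^2(1+\|P\psi(\xi)\|^2).
\]
By the Cauchy-Schwarz inequality, Lemma \ref{LemProb} and (\ref{small}), this second case contributes at
most $C\|a\|^2/k$ to $\E_s\cD G$.

Together with (\ref{Px}), the two cases give $\E_s\cD G\le CB_n\|a\|^2$ for every $s$. Substitution in
(\ref{red}) proves (\ref{exp}).

\emph{Version (LS).} Here $F_l=F$, so the conditional mean of $\sum_bG_b$ is zero. Let $y_j'$ be an
independent copy of $y_j$. By the Efron-Stein inequality and the symmetry between $y_j$ and $y_j'$, the
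expected conditional variance of $G$ is at most
\[
\sum_j\E\big[\{G(y^{(j)})-G(y)\}^2\,1\{|y_j|\le|y_j'|\}\big].
\]
On the event in the indicator, $\Delta_j=w_j(y_j'-y_j)P_j$ with $|w_j(y_j'-y_j)|\le2|y_j'|$. The right
side of (\ref{incr}) is then at most
\[
C(1+y_j'^2)\Big\{|(Px)_j|+\sum_i|a_i|P_{ij}^2+|a_j|(\pi_j+\eta)\Big\}.
\]
The braces do not involve $y_j'$, which has four moments. Also $\|P\circ P\|\le\eta$, because the row and
column sums of $P\circ P$ are the $h_i$. By (\ref{Px}), the expected conditional variance is at most
$CB_n\|a\|^2$. Summing over $b$ completes the proof. \qed

\section{Proof of Theorem \ref{ThLim}\label{AppB}}

\emph{Step 1: the table loses no information.} Put $a_l=a_{ib}$ if observation $l$ occupies the retained
test cell $(i,b)$, and $a_l=0$ otherwise. At most $2k^3p^*$ rows are dropped, and they contain at most
$2k^5p^*$ test cells. The matrix $I_r-\Gamma$ is positive semidefinite. By (\ref{place}),
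\begin{equation}\label{gam}
\mathrm{tr}(I_r-\Gamma)=\sum_l\|q_l-a_l\|^2\le r\Big(1-\frac{Nm}n+\frac1m\Big)+2k^5\omega_n(p^*)\to0 .
\end{equation}
Here $Nm/n\to1$, because $\omega_n(p^*)\ge r/n$ implies $k^5=o(n)$. Also $\max_l\|a_l\|\to0$.

\emph{Step 2: the estimated score.} Under (E), $\E\|L_g(v_1)\|^2\le C\sup|v_1|^2$ for any fixed function
$v_1$. With (\ref{exp}), this gives $\E[\|S_g(v_1)\|^21_{\Omega_n}]\le C\|v_1\|_*^2$. In particular
$\widehat c_1S_g(\tanh)\to0$ in probability. By linearity and the Cauchy-Schwarz inequality,
\[
\sup_{\|v_1\|_\cH\le1}\|S_g(v_1)\|^2\le\int\frac{\|S_g(e^{\mathrm iu\,\cdot})\|^2}{(1+u^2)^3}\,du .
\]
The functions $\cos(u\,\cdot)$ and $\sin(u\,\cdot)$ have $\|\cdot\|_*\le1+u^2$. Hence
\begin{equation}\label{unif}
\E\Big[\sup_{\|v_1\|_\cH\le1}\|S_g(v_1)\|^2\,1_{\Omega_n}\Big]\le C .
\end{equation}
Combining (\ref{exp}), (\ref{emp}), (\ref{unif}) and the consistency of $\wv$, we obtain
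\begin{equation}\label{key}
\max_g\Pr(\|S_g(\wv)-L_g(v)\|>x)\to0\quad(x>0),\qquad\Var_{\wF}\wv\to\sigma_v^2\ \text{ in probability}.
\end{equation}
The remaining steps use only (\ref{gam}) and (\ref{key}). For i.i.d. errors they apply to any
$v\in L^2(F)$ with $\sigma_v>0$.

\emph{Step 3: part (a).} The vector with entries $(F_l-F)v$ has bounded norm. So $\theta_n$ is bounded, and
$\E L_\id(v)=\theta_n+o(1)$ by (\ref{gam}). By Lindeberg's theorem, $L_\id(v)-\theta_n$ converges in law to
$\mathcal N(0,\sigma_v^2I_r)$. This proves the claim on $R_\id$.

Let $g$ be uniformly distributed. For an $m\times m$ array $c_{bb'}$ with zero row sums, the variance formula
of Hoeffding (1951) gives $\E(\sum_bc_{b,g(b)})^2\le\sum c_{bb'}^2/(m-1)$. Apply this to each coordinate of
$c_{bb'}=\sum_iy_{ib}a_{ib'}$. For any real numbers $y_{ib}$ we get
\[
\E\Big\|\sum_{i,b}y_{ib}\,a_{i,g(b)}\Big\|^2\le\frac r{m-1}\sum_{i,b}y_{ib}^2 .
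\]
Now let $g,g'$ be independent and uniform. Take first $y_{ib}=(F_{ib}-F)v$, and then take for $y_{ib}$ a
coordinate of $a_{i,g'(b)}$. It follows that the means of $L_g(v)$ and $L_{g'}(v)$ and their
cross-covariance, given $(g,g')$, tend to zero in probability. By Lindeberg's theorem and (\ref{key}),
$(R_g,R_{g'})$ converges in law to a pair of independent $\chi_r^2$ variables.

Hence the proportion of permutations with $R_g\le x$ has mean tending to $\Pr(\chi_r^2\le x)$ and variance
tending to zero (the argument of Hoeffding, 1952). Thus $R^*\to\chi^2_{r,\alpha}$ in probability, and (a)
follows.

\emph{Step 4: part (b).} The location-scale family of a regular law is differentiable in quadratic mean. We
use the following standard consequence (H\'ajek and \v{S}id\'ak, 1967, Chapter VI; van der Vaart, 1998,
Chapters 6 and 7). Suppose that $\max_l(|t_l|+|s_l|)\to0$ and $\sum_l(t_l^2+s_l^2)=O(1)$. Then the laws of
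$(t_l+u_0+e^{s_l}(u_l-u_0))_l$ are contiguous to $F^{\otimes n}$, and under $F^{\otimes n}$ their
log-likelihood ratio is
\begin{equation}\label{lan}
\sum_l(t_l\ell_1+s_l\ell_2)(\eps_l)-\frac12\sum_lF(t_l\ell_1+s_l\ell_2)^2+o_P(1).
\end{equation}
Take $t_l=0$. By contiguity, the convergence of $R^*$, and (\ref{key}) for $g=\id$, carry over from
$F^{\otimes n}$ to (\ref{pit}). The covariance of $L_\id(v)$ with the first sum in (\ref{lan}) is
$F(v\ell_2)\sum_la_ls_l$, which tends to $F(v\ell_2)\delta$ by (\ref{gam}). Apply Le Cam's third lemma along
subsequences on which $\sum_ls_l^2$ converges. It gives the limit
$\mathcal N(F(v\ell_2)\delta,\sigma_v^2I_r)$ for $L_\id(v)$, which proves (b). \qed

\section{Proof of Theorem \ref{ThAdapt}\label{AppC}}

The size is given by Theorem \ref{ThExact}. Since $F(\ell_*\ell_2)=\Var_F\ell_*=J_*$, Steps 3 and 4 above
reduce the rest to proving (\ref{key}) with $v=\ell_*$, for i.i.d. errors from $F$. Let $v_\lambda$ minimize
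$\mathcal C_F$ over $\cH$. Write $v^\circ=v-Fv$, and let $\|\cdot\|_F$ be the norm of $L^2(F)$.

\emph{The population score.} For bounded Lipschitz $\varphi$, integration by parts gives
$F\varphi'=F(\varphi\ell_1)$. Hence $F(c_\lambda v')=F(v\,\ell^\lambda)$, where
$\ell^\lambda=c_\lambda\ell_1-c_\lambda'$ has mean zero. By dominated convergence, $\ell^\lambda$ tends in
$L^2(F)$ to $\ell^0(u)=u\ell_1(u)-1$. The projection of $\ell^0$ on the orthogonal complement of $\ell_1$ is
$\ell_*$. Completing the square in (\ref{crit}),
\begin{equation}\label{square}
\mathcal C_F(v)+\|\ell^\lambda\|_F^2=\|v^\circ-\ell^\lambda\|_F^2+\lambda^{-1}\{F(v\ell_1)\}^2
+\lambda\|v\|_\cH^2 .
\end{equation}

The functions $v^\circ$, $v\in\cH$, are dense among the mean-zero elements of $L^2(F)$. After subtracting a
multiple of one fixed element of $\cH$ not orthogonal to $\ell_1$, they approximate $\ell_*$ with
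$F(v\ell_1)=0$ exactly. So the minimum of (\ref{square}) has upper limit at most $\|\ell_*-\ell^0\|_F^2$. It
follows that
\begin{equation}\label{pop}
\|v_\lambda\|_\cH^2=O(1/\lambda),\qquad Fv_\lambda'=F(v_\lambda\ell_1)\to0 .
\end{equation}
Since $\ell_*-\ell^0$ is a multiple of $\ell_1$, (\ref{pop}) gives
\[
\|v_\lambda^\circ-\ell^0\|_F^2=\|v_\lambda^\circ-\ell_*\|_F^2+\|\ell_*-\ell^0\|_F^2+o(1).
\]
The bound on the minimum of (\ref{square}) then forces $\|v_\lambda^\circ-\ell_*\|_F\to0$.

\emph{The estimation error.} Let $K_x,K_x'\in\cH$ represent the functionals $v\mapsto v(x)$ and
$v\mapsto v'(x)$. Because $\|v\|_*\le\sqrt\pi\|v\|_\cH$, both are bounded and Lipschitz in $x$. So is
$K_x\otimes K_x$, in the Hilbert-Schmidt norm. We have
$\mathcal C_Q(v)=\langle v,(\mathcal B_Q+\lambda)v\rangle_\cH-2\langle b_Q,v\rangle_\cH$, where
\[
\mathcal B_Q=Q(K\otimes K)-QK\otimes QK+\lambda^{-1}QK'\otimes QK'\succeq0,\qquad b_Q=Q(c_\lambda K').
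\]
By (\ref{emp}), $\|\mathcal B_{\wF}-\mathcal B_F\|+\|b_{\wF}-b_F\|_\cH=O_P(\lambda^{-1}k^{-1/2})$. Moreover,
\[
\wv-v_\lambda=(\mathcal B_{\wF}+\lambda)^{-1}\{b_{\wF}-b_F-(\mathcal B_{\wF}-\mathcal B_F)v_\lambda\}.
\]
Thus $\|\wv-v_\lambda\|_\cH=O_P(\lambda^{-5/2}k^{-1/2})=O_P(k^{-1/12})$.

\emph{Conclusion.} Since $L_g$ vanishes on constants,
\[
S_g(\wv)-L_g(\ell_*)=S_g(\wv-v_\lambda)+\{S_g(v_\lambda)-L_g(v_\lambda)\}+L_g(v_\lambda^\circ-\ell_*).
\]
The first term tends to zero in probability by (\ref{unif}). On $\Omega_n$, the second has mean square at most
$C\{(\lambda k)^{-1}+(Fv_\lambda')^2\}\to0$, by (\ref{exp}) and (\ref{pop}). The third has mean square at most
$r\|v_\lambda^\circ-\ell_*\|_F^2\to0$. All three bounds are uniform in $g$. Finally, (\ref{emp}) gives
$|\Var_{\wF}\wv-\Var_F\wv|=O_P(k^{-1/2})\|\wv\|_\cH^2=o_P(1)$, and $\Var_F\wv\to J_*$ in probability. This proves
(\ref{key}). \qed

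\section{Proof of Theorem \ref{ThConv}\label{AppD}}

Let $W\sim\mathcal N(\sqrt{J_*}\,\delta,I_r)$. The likelihood ratio of the uniform mixture over
$\|\delta\|=\rho$ against $\delta=0$ is strictly increasing in $\|W\|$. By the Neyman-Pearson lemma, a level
$\alpha$ test based on $W$ has average power at most $\Pi(J_*\rho^2)$ on this sphere. Equality requires the test
to equal $1\{\|W\|^2>\chi^2_{r,\alpha}\}$ almost everywhere.

(a) Put $s_l=q_l^T\delta$ and $t_l=-s_lF(\ell_1\ell_2)/F\ell_1^2$. Under either hypothesis of (a), the vector
$(t_l)$ equals $\mathbb X\gamma$ for some $\gamma$. For this subfamily, (\ref{lan}) reads
\[
\sqrt{J_*}\,\delta^TW_n-\tfrac12J_*\|\delta\|^2+o_P(1),\qquad W_n=J_*^{-1/2}\sum_lq_l\ell_*(\eps_l).
\]
Every subsequence has a further one on which $(\phi_n',W_n)$ converges in law under $\gamma=0$, $\delta=0$. On it,
by Le Cam's third lemma, the power at each $\delta$ converges to that of a single level $\alpha$ test based on $W$.
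The minimum power of this test on the sphere is at most $\Pi(J_*\rho^2)$, which proves (a).

(b) Let $\mathcal J$ attain $\omega_n(p)$. Take as regressors the indicators of the observations in $\mathcal J$,
adding zero columns if $|\mathcal J|<p$. Along a subsequence, $\sum_{l\notin\mathcal J}q_lq_l^T\to\Gamma_0$, where
$0\preceq\Gamma_0\preceq I_r$ and $\Gamma_0\ne I_r$.

Set the intercept to zero, and draw the coefficients of the indicators uniformly from a cube. If the cube is large
enough, the law of $(Y_l)_{l\in\mathcal J}$ is within $1/n$ of the uniform law on it, in total variation, for all
$\|\delta\|\le\rho$. Replace these responses in $\phi_n'$ by an independent uniform point of the cube. This gives a
test based on $(\eps_l)_{l\notin\mathcal J}$, with asymptotic level $\alpha$ and power at least
$\underline\pi_n-1/n$ on the sphere.

As in (a), along a further subsequence its power converges to that of a level $\alpha$ test based on an observation
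from $\mathcal N(\sqrt{J_*}\,\Gamma_0\delta,\Gamma_0)$. This is the law of
$\Gamma_0W+(\Gamma_0-\Gamma_0^2)^{1/2}W'$, with $W'$ standard normal and independent of $W$. Averaging over $W'$
gives a test based on $W$ with the same power.

That test is continuous along each line parallel to an eigenvector of $\Gamma_0$ with eigenvalue less than $1$.
Indeed, on such a line it is constant if the eigenvalue is $0$, and a Gaussian convolution otherwise. By Fubini's
theorem it cannot equal $1\{\|W\|^2>\chi^2_{r,\alpha}\}$ almost everywhere. Its average power is therefore strictly
below $\Pi(J_*\rho^2)$, which proves (b). \qed

\end{document}
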